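\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fad}{\mathcal{F}_{ad}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\pb}{\mathfrak{p}}
\newcommand{\qb}{\mathfrak{q}}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wi}{\widetilde}
\newcommand{\Up}{\Upsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Ran}{Ran}
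\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{\bf Existence, uniqueness and feedback form of optimal controls\\
for stochastic third-grade fluids with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns velocity tracking for the third-grade fluid equations on
the two-dimensional torus with additive noise. The controls are all
square-integrable predictable forces with values in a closed convex set $U$,
which may be the whole space; no compactness is required. We assume that the
initial velocity and the target are deterministic and sufficiently regular, and
that the projection onto $U$ preserves Sobolev regularity. The noise takes
values in $\Hb^{m-2}$ for some integer $m\ge3$, and the range of its coefficient
contains either $\Hb^m$ or a finite-dimensional space containing $U$. For every
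time horizon and every positive cost parameter, we prove that there is exactly
one optimal control on the prescribed stochastic basis, and that all minimizing
sequences converge to it. This control is characterized by a locally Lipschitz
feedback law and satisfies the first-order optimality conditions. The proof
rests on a bound for the Hessians of the Galerkin value functions that does not
depend on the dimension.
\end{abstract}

\noindent{\bf Keywords:} Stochastic third-grade fluids; uniqueness of optimal
controls; optimal feedback; regularization by noise.

\noindent{\bf Mathematics Subject Classification:} 35R60, 49K20, 49L20, 60H15,
76A05, 93E20.

\section{Introduction}

Third-grade fluids are non-Newtonian fluids of differential type whose stress
contains both an elastic part and a cubic, shear-thickening part \cite{FR}.
Steering such a fluid towards a prescribed velocity leads to a nonconvex
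minimization problem. One would like to know that this problem has a solution,
that it has only one, and that the optimal force can be computed from the
current state of the flow.

On the torus $\Tb^2$, with $\Up=\mathrm I-\alpha_1\Delta$ and
$A=A(v)=\nabla v+\nabla v^T$, the randomly forced equations are
\begin{equation}\label{state}
\left\{\begin{aligned}
&\dd\Up v+\Big\{-\nu\Delta v+(v\cdot\nabla)\Up v+\sum_{j=1}^2(\Up v)^j\nabla v^j
-(\alpha_1+\alpha_2)\diver A^2-\beta\diver(|A|^2A)+\nabla\pi\Big\}\dd t\\
&\qquad=f\,\dd t+G\,\dd W,\\
&\diver v=0,\qquad v(0)=v_0 .
\end{aligned}\right.
\end{equation}
Here $\nu\ge0$, $\alpha_1,\beta>0$ and $\alpha_2\in\mathbb R$ are material
constants, $\pi$ is the pressure, $W$ is a cylindrical Wiener process and $f$ is
the control. Given a target $v_d$ and $\lambda>0$, the cost is
\begin{equation}\label{cost}
J(f)=\frac12\Eb\int_0^T\|v-v_d\|_{L^2}^2\,\dd t
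+\frac\lambda2\Eb\int_0^T\|f\|_{L^2}^2\,\dd t .
\end{equation}

The closest earlier work is that of Kinra and Cipriano \cite{KC}. Their main
theorem gives at least one minimizer of \eqref{cost}, together with first-order
necessary conditions, when $f$ ranges over a convex set that is \emph{compact}
in $L^p(\Omega;L^2(0,T;H^1))$, $p>4$. Compactness is needed there because weak
convergence of random controls does not pass through the nonlinear terms. It
excludes the unconstrained problem, and also every constraint $f(t)\in U$ with a
convex set $U$ containing two points. Uniqueness and feedback laws are not
addressed in \cite{KC}.

Our aim is to prove existence without compactness, uniqueness, and a feedback
characterization, for every $T$ and $\lambda$. We do so for deterministic,
regular targets and pointwise convex constraints, under a nondegeneracy
condition on the noise; see (H1)--(H3) and Theorem \ref{main}. An example is the
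unconstrained problem with $G=\varepsilon(-\Delta)^{-\gamma/2}$, for any
$\varepsilon>0$ and $\gamma>2$, and smooth $v_0$ and $v_d$. The proof has three
steps.
\begin{itemize}
\item[i)] Along the optimal trajectories of the Galerkin problems, we show that
the adjoint state is as regular in space as the velocity, with moments of every
order.
\item[ii)] The martingale integrand of the adapted adjoint state is $S\Sigma$,
where $S$ is the Hessian of the value function and $\Sigma$ is the noise
coefficient. An energy estimate therefore controls $(-\Delta)^{m/2}S\Sigma$.
Since $S$ is symmetric, this controls the action of $S$ in the directions of the
control. A second-variation inequality then bounds $S$ at every point.
\item[iii)] The resulting Lipschitz bound for the feedback forces every
minimizing sequence to be Cauchy.
\end{itemize}

Let us describe other related work. Global $H^2$ solutions of the deterministic
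equations, unique in two dimensions, were obtained in \cite{BI}, and higher
regularity was studied in \cite{Bu}. The stochastic $H^2$ theory is due to
\cite{CDG}. The deterministic control problem was treated in \cite{TC1}, with
uniqueness for large $\lambda$. The paper \cite{TC2} allows multiplicative
noise. Its existence, uniqueness and optimality statements concern a different
functional, which is stopped at an exit time and penalizes an $H^1$ norm of the
control. For stochastic second-grade fluids, see \cite{CC}. Uniqueness is not a
general feature of tracking problems: without noise, nonlinear state equations
can produce several global minimizers \cite{Pi,CH}.

In finite dimensions, nondegenerate noise is known to produce regular feedback
laws \cite{MPY,De}. In Hilbert spaces, Lions \cite{Li} obtained $C^{1,1}$
regularity of value functions along nondegenerate directions. Feedback laws are
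usually constructed from a smoothing transition semigroup, as for the
Navier--Stokes equations in \cite{DD}, or under the structure condition that the
control acts through the noise coefficient \cite{FGS,BRZ}. The $C^{1,1}$ results
of \cite{dFSW} allow degenerate noise, but use convexity, a sufficiently convex
control cost, or a comparison principle. For \eqref{state}, the linear part does
not regularize, and the structure condition fails in the unconstrained problem
because $G$ is compact. To our knowledge, step ii) is new, as is the resulting
uniqueness theorem for \eqref{state}--\eqref{cost}.

The article is arranged as follows. Section \ref{s2} contains the notation, the
estimates for the nonlinear operator and the main theorem. Section \ref{s3}
treats the state equation, and Section \ref{s4} the linearized and adjoint
equations. Section \ref{s5} solves the Galerkin control problems, and Section
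\ref{s6} gives estimates for them that are uniform in the dimension. The main
theorem is proved in Section \ref{s7}.

\section{Notations and auxiliary results}\label{s2}

\subsection{Function spaces}
To simplify notation we take $\Tb^2=(\mathbb R/2\pi\mathbb Z)^2$. Put
$\Lambda=(-\Delta)^{1/2}$. For $s\in\mathbb R$, let $\Hb^s$ be the space of
mean-zero, divergence-free fields with $\|v\|_s:=\|\Lambda^sv\|_{L^2}<\infty$.
We write $\Hb=\Hb^0$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and
pairing. The notation $\|\cdot\|_s$ is also used for scalar and matrix
functions. The quantity
\[
e_s(v):=(\Up v,\Lambda^{2s-2}v)=\|v\|_{s-1}^2+\alpha_1\|v\|_s^2
\]
is equivalent to $\|v\|_s^2$. The Leray projection is $\mathcal P$, the
projection onto the modes $|k|\le n$ is $P_n$, and $\Hb_n=P_n\Hb$. Splitting the
Fourier series at frequency $K\ge2$ gives the Brezis--Gallouet inequality
\cite{BG}
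\begin{equation}\label{BG}
\|w\|_{L^\infty}\le C\big(\sqrt{\log K}\,\|w\|_1+K^{-1}\|w\|_2\big).
\end{equation}

Constants $C,c>0$ do not depend on $n$, on the initial time and state, on the
control, or on the sample point. Constants $C_\rho$ may also depend on a radius
$\rho$ and on the order of a moment. Constants $C_n,c_n$ may depend on $n$.

\subsection{Linear and nonlinear operators}
Let $N(v)$ be the Leray projection of the expression in braces in
\eqref{state}. Write $\zeta=\curl v$, and let $\Rs$ be the counterclockwise
rotation by a right angle. Since $A$ is symmetric and trace-free,
$A^2=\frac12|A|^2\mathrm I$, so that $\mathcal P\diver A^2=0$. The curl of the
two convective terms is $v\cdot\nabla\Up\zeta$. From
$\diver A=\Delta v=\Rs\nabla\zeta$ we obtain
\[
v\cdot\nabla\Up\zeta-\Up(v\cdot\nabla\zeta)=\alpha_1A:\nabla^2\zeta
=\alpha_1\diver\diver(\zeta A)=\alpha_1\curl\diver(\zeta\Rs A).
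\]
This is the planar version of a known identity for the Euler-$\alpha$ equations
(cf.\ \cite{Sh}). It gives
\begin{equation}\label{N}
N(v)=\Up\mathcal P(v\cdot\nabla)v-\mathcal P\diver\mathsf F(\nabla v),\qquad
\mathsf F(\nabla v)=(\nu+\beta|A|^2)A-\alpha_1\zeta\Rs A .
\end{equation}
The matrix $\mathsf F$ is symmetric. By Sobolev embeddings, $N$ is a continuous
cubic polynomial from $\Hb^s$ to $\Hb^{s-3}$ for $s\in\{\frac32,2,3\}$. Put
\[
M=\mathsf F'(\nabla v),\qquad D(v)=\big\||A|\,|\nabla A|\big\|,\qquad
\Theta(v)=1+\|v\|_2+D(v).
\]
Then $\|M\|_1\le C\Theta(v)$, and $\|M\|_{r-1}\le C(1+\|v\|_r^2)$ for $r\ge3$.
Let $Z$ be a trace-free matrix and $E=Z+Z^T$. Since $\Rs E:E=0$,
\begin{equation}\label{mono}
MZ:Z\ \ge\ \tfrac\beta2|A|^2|E|^2-C|Z||A||E|\ \ge\
\tfrac\beta4|A|^2|E|^2-C|Z|^2 .
\end{equation}

The next two lemmas are stated for smooth fields. They extend by density
whenever both sides are continuous. The first two inequalities below are
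essentially those of \cite{BI}.

\begin{lemma}\label{Lstate}
We have $(N(v),v)\ge c\|v\|_1^4$ and
$(N(v),\Lambda^2v)\ge\frac\beta8D(v)^2-C\|v\|_2^2$. For each integer $r\ge3$,
\[
(N(v),\Lambda^{2r-2}v)\ge-C\,\Theta(v)\|v\|_r^2 .
\]
\end{lemma}

\begin{proof}
The first inequality follows from
$(N(v),v)=\nu\|v\|_1^2+\frac\beta2\|A\|_{L^4}^4$. Now let $r\ge2$, $d=r-1$ and
$D_d=\||A||\nabla^dA|\|$. With $\ib$ ranging over $\{1,2\}^d$,
\begin{equation}\label{expand}
(N(v),\Lambda^{2d}v)=((v\cdot\nabla)v,\Lambda^{2d}v)
+\alpha_1\sum_{\ib}(\partial_\ib(v\cdot\nabla\zeta),\partial_\ib\zeta)
+\sum_\ib(\partial_\ib\mathsf F(\nabla v),\partial_\ib\nabla v).
\end{equation}
The first term vanishes if $d=1$, and is at most $C\|v\|_2\|v\|_r^2$ in absolute
value otherwise.

Expand the second term by Leibniz' rule. The part with no derivative on $v$
vanishes. The part with one derivative on $v$ is a sum of multiples of integrals
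$\int A\nabla\partial^{d-1}\zeta\cdot\nabla\partial^{d-1}\zeta$. Since
$|\nabla^d\zeta|\le C|\nabla^dA|$, it is bounded by $CD_d\|v\|_r$. In the third
term, \eqref{mono} gives
\[
\sum_\ib(M\partial_\ib\nabla v,\partial_\ib\nabla v)\ge\tfrac\beta4D_d^2-C\|v\|_r^2 .
\]
If $d=1$ there are no other contributions, and Young's inequality proves the
second assertion.

For $d\ge2$ we use the Gagliardo--Nirenberg inequality with a BMO norm
\cite{MR,St}, in pointwise form. Let $0<a<d$, let $\mathcal M$ be the maximal
operator, and let $\Delta_j$ be the Littlewood--Paley blocks. Summing the bounds
\[
|\nabla^a\Delta_jh|\le C\min\big\{2^{ja}\|h\|_{BMO},\,
2^{j(a-d)}\mathcal M|\nabla^dh|\big\}
\]
gives $|\nabla^ah|\le C\|h\|_{BMO}^{1-a/d}(\mathcal M|\nabla^dh|)^{a/d}$. Hence
a product of $\ell\ge2$ derivatives of $h$, of positive orders adding up to $d$,
has $L^2$ norm at most $C\|h\|_{BMO}^{\ell-1}\|h\|_d$.

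Poincar\'e's inequality on squares gives $\|h\|_{BMO}\le C\|h\|_1$. Moreover,
any two matrices satisfy $|A-A'|^2\le2\big||A|A-|A'|A'\big|$. Therefore
\[
\|\nabla v\|_{BMO}\le C\|v\|_2,\qquad
\|A\|_{BMO}^2\le C\big\||A|A\big\|_{BMO}\le CD(v).
\]
The remaining quadratic contributions to \eqref{expand} are thus bounded by
$C\|v\|_2\|v\|_r^2$. The cubic ones are paired with $\frac12\partial_\ib A$,
because $\mathsf F$ is symmetric. Those with an undifferentiated factor $A$ are
bounded by $CD_dD(v)^{1/2}\|v\|_r$, and the others by $CD(v)\|v\|_r^2$. Young's
inequality completes the proof.
\end{proof}

\begin{lemma}\label{Llin}
The derivative $N'(v)$ has the following properties.
\begin{itemize}
\item[(a)] $-(N'(v)w,w)+\frac\beta4\||A(v)||A(w)|\|^2
\le C\|w\|_1^2+C\|v\|_2\|w\|_{L^\infty}\|w\|_1$.
\item[(b)] $-(N'(v)w,\Lambda^{-1}w)\le C\,\Theta(v)\|w\|_{1/2}^2$.
\item[(c)] If $r\ge3$ and $2-r\le\sigma\le r-1$, then
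\[
-(N'(v)w,\Lambda^{2\sigma-2}w)\le C\|w\|_\sigma^2
+C(1+\|v\|_r^2)\|w\|_{\sigma-1/2}\|w\|_\sigma .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=\curl w$. By \eqref{N},
\begin{gather*}
(N'(v)w,\Lambda^{2\sigma-2}w)=T_{\sigma-1}+\alpha_1T_\sigma
+(M\nabla w,\Lambda^{2\sigma-2}\nabla w),\\
T_s=((v\cdot\nabla)w+(w\cdot\nabla)v,\Lambda^{2s}w)
=(v\cdot\nabla\theta+w\cdot\nabla\zeta,\Lambda^{2s-2}\theta).
\end{gather*}
Since $T_0=((w\cdot\nabla)v,w)$ and $T_1=(w\cdot\nabla\zeta,\theta)$, part (a)
follows from \eqref{mono}. We prove (b), which is the case $\sigma=\frac12$,
together with (c).

\smallskip\noindent{\bf Step I.} \emph{Trilinear sums.}
For nonzero frequencies with $j+k+l=0$, set $\delta=|j|/\min(|k|,|l|)$ and
$\varrho=|k|/|l|$. Note that $\varrho^{\pm1}\le1+\delta$. We say that a symbol
$\mu(j,k,l)$ has \emph{order} $\tau$ if $|\mu|\le C\delta$ when $\delta\le1$,
and $|\mu|\le C\delta^\tau$ when $\delta\ge1$. For such a symbol,
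\begin{equation}\label{tri}
\sum|\mu||\hat a_j||\hat z_k||\hat z_l|\le
\begin{cases}
C\|a\|_1\|z\|^2,&\tau=\frac12,\\
C\|a\|_\tau\|z\|_{-1/2}\|z\|,&\tau\ge2.
\end{cases}
\end{equation}
Indeed, for $\tau=\frac12$ we have $|\mu|\le C|j|(|k||l|)^{-1/2}$. We then apply
H\"older's inequality and $H^{1/2}\subset L^4$ to the functions whose Fourier
coefficients are the absolute values. For $\tau\ge2$ we may assume $|l|\le|k|$,
and we use $|\mu|\le C(\delta+\delta^\tau)$. By the same embedding, the term
$\delta$ contributes at most $C\|a\|_{3/2}\|z\|_{-1/2}\|z\|$. For the term
$\delta^\tau$, use Young's convolution inequality and
$\sum|l|^{-\tau}|\hat z_l|\le C\|z\|_{-1/2}$.

\smallskip\noindent{\bf Step II.} \emph{The stress.}
Put $Z=\Lambda^{\sigma-1}\nabla w$. The difference
$(M\nabla w,\Lambda^{2\sigma-2}\nabla w)-(MZ,Z)$ is a trilinear sum in $M,Z,Z$.
Its symbol is $\varrho^{\sigma-1}-1$, which has order $|\sigma-1|$. The mean of
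$M$ does not contribute.

\smallskip\noindent{\bf Step III.} \emph{The transport terms.}
Put $z=\Lambda^{s-1}\theta$ and $E_s=\Lambda^{s-1}A(w)$. We have
$\hat v_j=-i\Rs j\,\hat\zeta_j/|j|^2$, and likewise for $w$. Symmetrizing in $k$
and $l$ gives $T_s=(2\pi)^2\sum\mu_s\hat\zeta_j\hat z_k\hat z_l$, where
\[
\mu_s=\tfrac12(\Rs j\cdot l)\Big[(|j|^{-2}-|l|^{-2})\varrho^{s-1}
-(|j|^{-2}-|k|^{-2})\varrho^{1-s}\Big].
\]
Define the bounded symbol
\[
\mu_s^0=(s-1)\frac{(\Rs j\cdot l)(j\cdot l)}{|j|^2|l|^2}.
\]
If $\delta\le1$, then
$\varrho^{s-1}-\varrho^{1-s}=2(s-1)\,j\cdot l/|l|^2+O(\delta^2)$, and so
$\mu_s-\mu_s^0=O(\delta)$. If $\delta\ge1$ and, by symmetry, $|l|\le|k|$, then
$|j|/2\le|k|\le2|j|$ and $|\mu_s|\le C(\delta^s+\delta^{-s})$. Thus
$\mu_s-\mu_s^0$ has order $|s|$.

Next, we have
\[
\hat A_j:(l\otimes l)=2(\Rs j\cdot l)(j\cdot l)|j|^{-2}\hat\zeta_j,\qquad
\Rs E_s=z\,\mathrm I-2\nabla^2\Delta^{-1}z .
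\]
Consequently
\[
(2\pi)^2\sum\mu_s^0\hat\zeta_j\hat z_k\hat z_l
=\frac{1-s}4\int_{\Tb^2}(A:\Rs E_s)\,z\,\dd x .
\]
For $s=\sigma$ this is bounded by $C\||A||E_\sigma|\|\,\|w\|_\sigma$. Since
$E_\sigma=Z+Z^T$, the positive term in \eqref{mono} absorbs it, up to
$C\|w\|_\sigma^2$. For $s=\sigma-1$ it is bounded by
$C\|v\|_1\|w\|_{\sigma-1/2}^2$.

All the remainders in Steps II and III have order
$\max(|\sigma|,|\sigma-1|)$. This number equals $\frac12$ in (b) and is at most
$r-1$ in (c). We conclude by applying \eqref{tri} with $a=M$ and $a=\zeta$.
\end{proof}

\subsection{Control problem}
Fix a stochastic basis $(\Omega,\Fs,(\Fs_t),\Pb)$ satisfying the usual
conditions. Let $W$ be a cylindrical $(\Fs_t)$-Wiener process on a separable
Hilbert space $\mathbb U$. Let $\Lc$ be the space of predictable processes in
$L^2(\Omega\times(0,T);\Hb)$.

\begin{definition}
A \emph{solution} of \eqref{state} with control $f\in\Lc$ is an adapted process
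$v=v^f$ with paths in $C([0,T];\Hb^1)\cap L^\infty(0,T;\Hb^2)$ such that, almost
surely, for all $t\in[0,T]$,
\[
\Up v(t)+\int_0^tN(v)\,\dd s=\Up v_0+\int_0^tf\,\dd s+GW(t)\quad\text{in }\Hb^{-1}.
\]
\end{definition}

Such a solution exists and is unique (Proposition \ref{Pstate}). Given a
nonempty closed convex set $U\subset\Hb$ with metric projection $\Pi_U$, we study
\begin{equation}\label{problem}
\min_{f\in\Fad}J(f),\qquad
\Fad=\{f\in\Lc:\ f\in U\ \text{a.e.\ in }\Omega\times(0,T)\}.
\end{equation}
We write $J(t,x,f)$ for the cost on $[t,T]$ with $v(t)=x$, and
$V(t,x)=\inf_{f\in\Fad}J(t,x,f)$. We also set $\Phi(p)=\Pi_U(-p/\lambda)$.

Our hypotheses involve an integer $m\ge3$.
\begin{itemize}
\item[(H1)] The data $v_0\in\Hb^m$ and $v_d\in L^2(0,T;\Hb^{m-2})$ are
deterministic, and $G:\mathbb U\to\Hb^{m-2}$ is Hilbert--Schmidt.
\item[(H2)] $\|\Pi_Ua\|_r\le C(1+\|a\|_r)$ for $a\in\Hb^r$ and $r=1,\dots,m-2$.
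\item[(H3)] Either (a) $\Hb^m\subset\Ran G$, or (b) $U$ lies in a
finite-dimensional subspace of $\Ran G$.
\end{itemize}

\begin{remark}
Hypothesis (H2) holds for $U=\Hb$, for balls of $\Hb$ centred at the origin, and
for every closed convex set that is bounded in $\Hb^{m-2}$. It is automatic
under (H1) and (H3b). The operator $G=\varepsilon\Lambda^{-\gamma}$ on
$\mathbb U=\Hb$, with $\varepsilon>0$ and $\gamma>2$, satisfies (H1) and (H3a)
with $m=\lceil\gamma\rceil$. In case (H3b) one can take $m=3$, and the noise may
be arbitrarily smooth, or of finite rank.
\end{remark}

\subsection{Main results}
Along a state $v$, the linearized equation and the pathwise adjoint equation, as
in \cite{KC}, are
\begin{alignat}{2}
\partial_t\Up\mathfrak m+N'(v)\mathfrak m&=h,&\qquad\mathfrak m(0)&=0,\label{lin}\\
-\partial_t\Up\pb+N'(v)^*\pb&=v-v_d,&\qquad\pb(T)&=0.\label{adj}
\end{alignat}

\begin{theorem}\label{main}
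Let $\nu\ge0$, $\alpha_2\in\mathbb R$ and $\alpha_1,\beta,\lambda,T>0$ be
arbitrary, and assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[(i)] Problem \eqref{problem} has exactly one solution $\wi f$ on the given
stochastic basis. Every minimizing sequence converges to $\wi f$ strongly in
$\Lc$.
\item[(ii)] There is a Borel map $\Ps:[0,T]\times\Hb^m\to\Hb^m$ such that, for
all $t$ and all $x,y$ with $\|x\|_m,\|y\|_m\le\rho$,
\begin{gather}
\|\Ps(t,x)\|_m\le C_\rho,\qquad
\|\Ps(t,x)-\Ps(t,y)\|\le C_\rho\|x-y\|_2,\label{Lip}\\
\big|V(t,y)-V(t,x)-(\Ps(t,x),\Up(y-x))\big|\le C_\rho\|x-y\|_2^2 .\label{C11}
\end{gather}
A control $f\in\Fad$ is optimal if and only if $v^f$ has paths in
$L^\infty(0,T;\Hb^m)$ and
\begin{equation}\label{feedback}
f(t)=\Phi\big(\Ps(t,v^f(t))\big)\quad\text{a.e.\ in }\Omega\times(0,T).
\end{equation}
\item[(iii)] Let $\wi v$ be the optimal state. Equation \eqref{adj} with
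$v=\wi v$ has a unique solution $\wi\pb$ with paths in $L^\infty(0,T;\Hb^m)$, and
\[
\Eb\sup_{t\le T}\big(\|\wi v(t)\|_m^q+\|\wi\pb(t)\|_m^q\big)<\infty
\quad\text{for all }1\le q<\infty .
\]
For a.e.\ $t$ we have $\Eb[\wi\pb(t)|\Fs_t]=\Ps(t,\wi v(t))$. For each
$\psi\in\Fad$, equation \eqref{lin} with $v=\wi v$ and $h=\psi-\wi f$ has a
unique solution $\wi{\mathfrak m}$ with paths in $L^\infty(0,T;\Hb^2)$, and
\begin{gather}
\Eb\int_0^T(\psi-\wi f,\wi\pb)\,\dd t
=\Eb\int_0^T(\wi v-v_d,\wi{\mathfrak m})\,\dd t,\label{duality}\\
\Eb\int_0^T(\psi-\wi f,\wi\pb+\lambda\wi f)\,\dd t\ge0 .\label{VI}
\end{gather}
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses are not a weakening of those of \cite{KC}. That paper allows
random square-integrable targets and assumes no nondegeneracy, while we remove
compactness and obtain stronger conclusions. We do not claim that \eqref{VI}
alone implies optimality; the sufficient condition is \eqref{feedback}.

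We do not use the exponential estimate for $\int_0^T\|v\|_3^2\,\dd t$ stated in
\cite{KC}. Its proof chooses a parameter $\varepsilon_*$ independently of the
sample point, a step we were unable to justify. The moments we need are proved
in Proposition \ref{Pmom}.
\end{remark}

\section{Existence and uniqueness of global solutions of the state equation}\label{s3}

We want the Galerkin systems to have nondegenerate noise. We therefore take the
product of our basis with a second one, $\Omega'$, which carries an independent
cylindrical Wiener process $W'$ on $\Hb$. Until Subsection \ref{s73}, the
symbols $\Lc$, $\Fad$ and $V$ refer to this product. The results of the present
section also hold, with the same proofs, when $W'$ is omitted.

\subsection{Finite-dimensional approximation}
Write
\[
P_nGW+n^{-1}\Lambda^{-m}P_nW'=\Sigma_nB_n,\qquad
\Sigma_n=\big(P_nGG^*P_n+n^{-2}\Lambda^{-2m}\big)^{1/2}\ \text{on }\Hb_n ,
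\]
where $B_n$ is a standard Brownian motion in $\Hb_n$. The Hilbert--Schmidt norms
$\|\Lambda^{m-2}\Sigma_n\|_{HS}$ are bounded in $n$. For $x\in\Hb_n$ and
$f\in\Lc$, consider
\begin{equation}\label{Gal}
\dd\Up v+P_nN(v)\,\dd s=P_nf\,\dd s+\Sigma_n\,\dd B_n,\qquad v(t)=x .
\end{equation}
Extend $v_d$ by zero and put $v_{d,n}(s)=n\int_s^{s+1/n}P_nv_d$. These functions
are continuous, are bounded in $L^2(0,T;\Hb^{m-2})$, and converge to $v_d$. Let
$J_n$ and $V_n$ be the cost and the value function for \eqref{Gal} with target
$v_{d,n}$. Let $\Psi$ and $\Psi_n$ be the tracking terms in $J$ and $J_n$. Time
integrals and suprema without limits are taken over $[t,T]$.

\subsection{A priori estimates}
Set
\[
Y=\int\|f\|^2,\qquad R^2=\sup\|v\|_2^2+\int D(v)^2,
\]
so that $\int\Theta(v)\le C(1+R)$.

\begin{lemma}\label{Lapriori}
Equation \eqref{Gal} has a unique global solution. There are random variables
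$\xi_r\ge0$, with $\Pb(\xi_r>a)\le e^{-a}$ for $a\ge0$, such that
\begin{align}
\sup\|v\|_1^2+\int\|v\|_1^4&\le C\big(1+\|x\|_1^2+Y^{2/3}+\xi_1\big),\label{E1}\\
R^2&\le C\big(1+\|x\|_2^2+Y+\xi_2\big),\label{E2}\\
\sup\|v\|_r^2&\le Ce^{CR}\Big(1+\|x\|_r^2+\int\|f\|_{r-2}^2+\xi_r\Big),
\qquad3\le r\le m .\label{Er}
\end{align}
\end{lemma}

\begin{proof}
For $1\le r\le m$, It\^o's formula gives
\[
\dd e_r(v)+2(N(v),\Lambda^{2r-2}v)\,\dd s
\le\big(2\|f\|_{r-2}\|v\|_r+C\big)\dd s+\dd\mathsf M_r,
\]
where $\mathsf M_r$ is a continuous local martingale with
$\dd[\mathsf M_r]\le C\|v\|_r^2\,\dd s$. Put
$\xi_r=\sup(\mathsf M_r-\frac12[\mathsf M_r])$. The exponential martingale
inequality gives the tail bound, and $\mathsf M_r\le\xi_r+C\int_t^s\|v\|_r^2$.

For $r=1$, Lemma \ref{Lstate} and Young's inequality leave the source
$C(1+\|f\|^{4/3})$, which yields \eqref{E1}. Applied up to the explosion time,
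this also proves global existence. For $r\ge2$, use Lemma \ref{Lstate} and
Gronwall's inequality. The rate is $C$ if $r=2$, and $C\Theta(v)$ if $r\ge3$.
\end{proof}

\subsection{Passage to the limit and uniqueness}
Let $v_n^f$ denote the solution of \eqref{Gal} with initial value $P_nx$. The
logarithmic argument below is of Yudovich type, as in \cite{BI,CDG}.

\begin{proposition}\label{Pstate}
Let $x\in\Hb^2$. For every $f\in\Lc$, the state equation with $v(t)=x$ has a
unique solution $v^f$. Let $\mathcal B\subset\Lc$ be bounded. Then:
\begin{itemize}
\item[(a)] $v_n^f\to v^f$ in probability in $C([t,T];\Hb^1)$, and
$\Psi_n(f)\to\Psi(f)$, uniformly in $f\in\mathcal B$;
\item[(b)] the maps $f\mapsto v^f$, for the same convergence in probability, and
$f\mapsto\Psi(f)$ are uniformly continuous on $\mathcal B$ with respect to the
distance $\Eb\int\|f-f'\|$.
\end{itemize}
\end{proposition}

\begin{proof}
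Let $n\le n'$, $f,f'\in\mathcal B$ and $w=v_n^f-v_{n'}^{f'}$. Let $\tau$ be the
first time at which one of the two solutions has $\Hb^2$ norm at least $\rho$,
or $T$ if there is none. By \eqref{E2}, $\Pb(\tau<T)\to0$ as $\rho\to\infty$,
uniformly in $n,n',f,f'$.

Integrate Lemma \ref{Llin}(a) along the segment joining the two solutions and
use \eqref{BG}. Before time $\tau$ we get
\begin{equation}\label{logdiff}
-\big(N(v_n^f)-N(v_{n'}^{f'}),w\big)
\le C_\rho\big(\sqrt{\log K}\,\|w\|_1^2+K^{-1}\big).
\end{equation}
The errors caused by the projections satisfy
\[
|((P_{n'}-P_n)N(v_n^f),w)|\le\|N(v_n^f)\|_{-1}\|(\mathrm I-P_n)w\|_1\le C_\rho n^{-1},
\]
\[
|(P_nf-P_{n'}f',w)|\le C_\rho\big(\|f-f'\|+n^{-2}\|f\|\big).
\]
The difference of the initial data tends to zero in $\Hb^1$ as $n\to\infty$, and
the difference of the noise coefficients tends to zero in Hilbert--Schmidt norm.
It\^o's formula for $e_1(w)$, with the Burkholder--Davis--Gundy and Gronwall
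inequalities, gives
\[
\Eb\sup_{s\le\tau}\|w\|_1^2\le C_\rho e^{C_\rho\sqrt{\log K}}
\Big(K^{-1}+\epsilon_n+\Eb\int\|f-f'\|\Big),
\]
where $\epsilon_n\to0$ and $\epsilon_n$ may depend on $\mathcal B$ and $x$.

Observe that $K^{-1}e^{C_\rho\sqrt{\log K}}\to0$ as $K\to\infty$. Choosing first
$\rho$, then $K$, and then $n$, we obtain a limit $v^f$ with the convergence and
continuity properties stated in (a) and (b). By \eqref{E2}, Fatou's lemma and
interpolation, $v^f$ has paths bounded in $\Hb^2$, and the convergence holds in
$C([t,T];\Hb^{3/2})$. Hence $v^f$ is a solution. The assertions on $\Psi$ follow
because \eqref{E1} bounds $\Eb\int\|v_n^f\|^4$ uniformly.

Finally, the difference $w$ of two solutions is absolutely continuous in $\Hb^1$
and satisfies \eqref{logdiff} pathwise, for some random $\rho$. Thus
$\|w\|_1^2\le C_\rho K^{-1}e^{C_\rho\sqrt{\log K}}$ for every $K\ge2$, and $w=0$.
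\end{proof}

\section{Linearized state equation and adjoint system}\label{s4}

Fix a path $v$ of \eqref{Gal}, put $g=v-v_{d,n}$, and consider in $\Hb_n$ the
equations
\begin{equation}\label{Gallin}
\partial_s\Up w+P_nN'(v)w=P_nh,\qquad
-\partial_s\Up\pb+P_nN'(v)^*\pb=g,\quad\pb(T)=0 .
\end{equation}
Differentiating $(\Up w,\pb)$ gives the duality relation
\begin{equation}\label{Galdual}
\int(g,w)=(\Up w(t),\pb(t))+\int(h,\pb).
\end{equation}

\begin{lemma}\label{Ladj}
Write $\Gamma_r=Ce^{CR}(1+\sup\|v\|_r)^C$. Then
\[
\sup\|w\|_2\le\Gamma_3\Big(\|w(t)\|_2+\int\|h\|\Big),\qquad
\sup\|\pb\|_{3/2}\le Ce^{CR},
\]
and $\sup\|\pb\|_r\le\Gamma_r$ for $3\le r\le m$.
\end{lemma}

\begin{proof}
Lemma \ref{Llin}(b) and Gronwall's inequality give
$\sup\|w\|_{1/2}\le Ce^{CR}(\|w(t)\|_2+\int\|h\|)$. Now apply Lemma
\ref{Llin}(c) with $r=3$ and $\sigma=2$. Using
$\|w\|_{3/2}\le\|w\|_{1/2}^{1/3}\|w\|_2^{2/3}$ and Young's inequality, we find
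\[
\frac{\dd}{\dd s}e_2(w)\le Ce_2(w)+C(1+\|v\|_3)^{12}\|w\|_{1/2}^2+2\|h\|\|w\|_2 .
\]
This proves the first estimate.

Test the adjoint equation with $\phi=\Lambda^{2r-2}\pb$, and put $\sigma=2-r$.
Then $\pb=\Lambda^{2\sigma-2}\phi$, $\|\phi\|_\sigma=\|\pb\|_r$, and
\[
-\frac12\frac{\dd}{\dd s}e_r(\pb)
\le-(N'(v)\phi,\Lambda^{2\sigma-2}\phi)+\|g\|_{r-2}\|\pb\|_r .
\]
For $r=\frac32$, Lemma \ref{Llin}(b) gives the second estimate. For
$3\le r\le m$, use Lemma \ref{Llin}(c) and interpolate $\|\pb\|_{r-1/2}$ between
$\|\pb\|_{3/2}$ and $\|\pb\|_r$. The right side is then at most
\[
C\|\pb\|_r^2+C(1+\|v\|_r)^C\|\pb\|_{3/2}^2+\|g\|_{r-2}^2,
\]
and Gronwall's inequality applies.
\end{proof}

For fixed $n$ there are also bounds that do not depend on the path.

\begin{lemma}\label{Lfixed}
For each control and sample point, the maps $x\mapsto v(s)$ and
$x\mapsto\frac12\int\|g\|^2$ are smooth, with first and second derivatives
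bounded by $C_n$. Also $\|\pb\|\le C_n$. If $w$ solves \eqref{Gallin} with $h=0$
and $w(t)=\eta$, then
\begin{equation}\label{DJ}
\nabla J_n(t,x,f)=\Up\,\Eb\pb(t),\qquad
\nabla^2J_n(t,x,f)[\eta,\eta]=\Eb\int\big\{\|w\|^2-(N''(v)[w,w],\pb)\big\}.
\end{equation}
Here and below, $\nabla$ applied to a function on $\Hb_n$ is its $L^2$ gradient.
\end{lemma}

\begin{proof}
A product of two nonzero trigonometric polynomials is nonzero. By compactness,
$\||A(v)||A(w)|\|^2\ge c_n\|v\|^2\|w\|^2$ on $\Hb_n$. Lemma \ref{Llin}(a) then
gives $(N'(v)w,w)\ge(c_n\|v\|^2-C_n)e_1(w)$. Hence every solution of the first
equation in \eqref{Gallin} satisfies
\[
\sup\|w\|+\int(1+\|v\|^2)\|w\|\le C_n\Big(\|w(t)\|+\int\|P_nh\|\Big).
\]
Apply this to the first variation $w$ of the flow, for which $h=0$. Apply it
next to the second variation, which starts from zero and has
$h=-N''(v)[w,w]$, so that $\|P_nh\|\le C_n(1+\|v\|)\|w\|^2$. This gives the
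derivative bounds. The remaining assertions follow from \eqref{Galdual}.
\end{proof}

\section{Differentiability of the Galerkin value functions}\label{s5}

For $p\in\Hb$ and $a\in U$, put
\[
\mathcal H(p)=\min_{b\in U}\Big\{(b,p)+\frac\lambda2\|b\|^2\Big\},\qquad
\mathcal G(a,p)=(a,p)+\frac\lambda2\|a\|^2-\mathcal H(p).
\]
The minimum is attained at $\Phi(p)$. In case (H3a) let $Q=\mathrm I$. In case
(H3b) let $Q$ be the orthogonal projection onto the finite-dimensional subspace
given there. Then
\begin{equation}\label{gapbounds}
\mathcal G(a,p)\ge\frac\lambda2\|a-\Phi(p)\|^2,\qquad
\mathcal G(\Phi(p'),p)\le\frac1{2\lambda}\|Q(p-p')\|^2 .
\end{equation}
The first inequality is strong convexity. The second follows from the first,
Young's inequality and the identity
\[
\mathcal G(\Phi(p'),p)+\mathcal G(\Phi(p),p')=\big(\Phi(p')-\Phi(p),Q(p-p')\big).
\]

The next result is proved by the classical semigroup method; compare
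\cite{Ce,DD}.

\begin{proposition}\label{PBell}
The function $V_n$ belongs to $C^{1,2}([0,T]\times\Hb_n)$, and
\[
\Ps_n:=\Up^{-1}\nabla V_n,\qquad S_n:=\Up^{-1}\nabla^2V_n\,\Up^{-1}
\]
are bounded by $C_n$. For every $f\in\Fad$, with state $v$ given by \eqref{Gal},
\begin{equation}\label{gap}
J_n(t,x,f)-V_n(t,x)=\Eb\int\mathcal G\big(f(s),\Ps_n(s,v(s))\big)\,\dd s .
\end{equation}
The feedback $f(s)=\Phi(\Ps_n(s,v(s)))$ defines a bounded optimal control.
\end{proposition}

\begin{proof}
Let $\mathcal T_h$ be the transition semigroup of \eqref{Gal} with $f=0$. Let
$w$ be the derivative of its flow in the direction $\eta$. Since $\Sigma_n$ is
invertible and $w$ is bounded, the Bismut--Elworthy--Li formula \cite{EL} holds:
for $\varphi\in C_b^1(\Hb_n)$,
\[
(\nabla\mathcal T_h\varphi(x),\eta)
=\frac1h\Eb\Big[\varphi(v(h))\int_0^h(\Sigma_n^{-1}\Up w,\dd B_n)\Big].
\]
Differentiating it once more and using Lemma \ref{Lfixed}, we obtain
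\begin{equation}\label{smooth}
\|\nabla\mathcal T_h\varphi\|_{C_b^1}\le C_nh^{-1/2}\|\varphi\|_{C_b^1},\qquad0<h\le T .
\end{equation}

For large $\ell$, replace $U$ by $U_\ell=U\cap\{\|a\|\le\ell\}$. The
corresponding Hamiltonian $\mathcal H_\ell$ has a bounded Lipschitz gradient. We
solve
\begin{equation}\label{mild}
u(t)=J_n(t,\cdot,0)
+\int_t^T\mathcal T_{s-t}\,\mathcal H_\ell\big(\Up^{-1}\nabla u(s)\big)\,\dd s .
\end{equation}
Taking gradients gives a fixed point equation for $y=\nabla u$. We pose it among
the maps for which $y$ and $\nabla y$ are bounded and jointly continuous. The
gradient of the first term is such a map, by Lemma \ref{Lfixed}. The map
$y\mapsto\mathcal H_\ell(\Up^{-1}y)$ has linear growth in $C_b^1$ and is
Lipschitz on bounded subsets of $C_b^1$. By \eqref{smooth}, the fixed point map
therefore preserves a ball for the norm
$\sup_te^{-K(T-t)}\|y(t)\|_{C_b^1}$ when $K$ is large. On this ball it is a
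contraction for the equivalent norm with a larger $K$. This produces $u$.

Write \eqref{mild} between the times $t$ and $t+h$, and apply It\^o's formula to
$\mathcal T_hu(t+h)$. It follows that $u$ has a continuous right derivative in
time, given by
\[
\partial_tu+\tfrac12\Tr\big(\Sigma_n\Up^{-1}\nabla^2u\,\Up^{-1}\Sigma_n\big)
-(N(x),\Up^{-1}\nabla u)+\tfrac12\|x-v_{d,n}\|^2+\mathcal H_\ell(\Up^{-1}\nabla u)=0 .
\]
So $u\in C^{1,2}$ and $u(T)=0$.

It\^o's formula now gives \eqref{gap} with $u$ and $U_\ell$ in place of $V_n$
and $U$. The associated feedback is bounded, continuous, and Lipschitz in $x$.
Its closed-loop equation thus has a unique global strong solution. Hence $u$ is
the value function for $U_\ell$. As an infimum of the functions
$J_n(t,\cdot,f)$, it satisfies $\|\nabla u\|\le C_n$ \emph{independently of
$\ell$}, by Lemma \ref{Lfixed}. For large $\ell$ we therefore have
$\mathcal H_\ell=\mathcal H$ on the range of $\Up^{-1}\nabla u$. Repeating the
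verification with $U$ proves that $u=V_n$, and proves \eqref{gap}.
\end{proof}

The next lemma identifies the martingale integrand of the adjoint state, as in
the four-step scheme of \cite{MPY}.

\begin{lemma}\label{Lbsde}
Let $v$ be the optimal closed-loop state from $(t,x)$, and let $\pb$ solve
\eqref{Gallin}. Put $p(s)=\Ps_n(s,v(s))$ and $\qb(s)=S_n(s,v(s))\Sigma_n$. Then
$p(s)=\Eb[\pb(s)|\Fs_s]$, and
\begin{equation}\label{bsde}
\dd p=\Up^{-1}\big(P_nN'(v)^*p-g\big)\dd s+\qb\,\dd B_n,\qquad p(T)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be the optimal control, regarded as a fixed process. The nonnegative
function $J_n(t,\cdot,f)-V_n(t,\cdot)$ vanishes at $x$. By \eqref{DJ},
$\Ps_n(t,x)=\Eb\pb(t)$. The Markov property of the closed-loop equation gives
the formula for $p(s)$.

Take conditional expectations in the integrated adjoint equation. We obtain
\eqref{bsde} with some square-integrable martingale in place of the last term.
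This martingale is adapted to the filtration generated by $B_n$, so it has the
form $\int\qb'\,\dd B_n$.

Fix $s$ and put $b_h=B_n(s+h)-B_n(s)$. We have
$\Up(v(s+h)-v(s))=\Sigma_nb_h+O(h)$ in $L^2(\Omega)$. Since $S_n$ is bounded and
continuous,
\[
p(s+h)-p(s)=\qb(s)b_h+\big[\Ps_n(s+h,v(s))-\Ps_n(s,v(s))\big]+o(\sqrt h)
\quad\text{in }L^2(\Omega).
\]
The bracket is $\Fs_s$-measurable. Take the tensor product with $b_h/h$ and
condition on $\Fs_s$. This shows that
$h^{-1}\Eb[\int_s^{s+h}\qb'\,|\Fs_s]\to\qb(s)$ in $L^1(\Omega)$. By Lebesgue's
differentiation theorem, $\qb'=\qb$ almost everywhere.
\end{proof}

\section{Estimates independent of the dimension}\label{s6}

In this section $f,v,\pb,p,\qb$ refer to the optimal closed-loop system started
at $(t,x)\in[0,T]\times\Hb_n$.

\subsection{Moments of the state and of the adjoint state}

\begin{proposition}\label{Pmom}
Let $1\le q<\infty$. If $\|x\|_2\le\rho$, then $\Eb e^{qR}\le C_\rho$. If
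$3\le r\le m$ and $\|x\|_r\le\rho$, then
\begin{equation}\label{mom}
\Eb\sup\big(\|v\|_r^q+\|\pb\|_r^q+\|p\|_r^q\big)\le C_\rho .
\end{equation}
Moreover,
\begin{equation}\label{Pbound}
\|\Ps_n(t,x)\|_{r-1}\le C_\rho\quad\text{whenever }2\le r\le m
\text{ and }\|x\|_r\le\rho .
\end{equation}
\end{proposition}

\begin{proof}
Use the constant control $\Pi_U0$, together with \eqref{E1} and
$\int\|v\|^2\le C(\int\|v\|_1^4)^{1/2}$. This shows that
$V_n(s,y)\le C(1+\|y\|_1)$ for all $(s,y)$. Put $a(s)=\int_t^s\|f\|^2$, so that
$Y=a(T)$. By the Markov property,
\[
\Eb[Y-a(s)\,|\,\Fs_s]\le\frac2\lambda V_n(s,v(s))\le C(1+\|v(s)\|_1).
\]
We now argue as in Garsia's lemma \cite{Ga}. For $q\ge2$,
\[
\Eb Y^q=q\,\Eb\int(Y-a(s))\,\dd(a^{q-1})(s)
\le Cq\,\Eb\big[(1+\sup\|v\|_1)\,Y^{q-1}\big].
\]
The variable $Y$ is bounded for fixed $n$. H\"older's inequality and \eqref{E1}
therefore give
\[
\|Y\|_{L^q(\Omega)}\le Cq\big(1+\|x\|_1+\|Y\|_{L^q(\Omega)}^{1/3}+q^{1/2}\big),
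\]
with $C$ independent of $q$. Hence
$\|Y\|_{L^q(\Omega)}\le C(1+\|x\|_1)q^{3/2}$. By \eqref{E2},
\[
\|R\|_{L^q(\Omega)}\le C(1+\|x\|_2)\,q^{3/4}.
\]
Expanding the exponential in its power series shows that $R$ has exponential
moments of every order, with the required uniformity.

By Lemma \ref{Ladj}, all moments of $\sup\|\pb\|_{3/2}$ are bounded. Doob's
inequality gives the same for $\sup\|p\|_{3/2}$, and (H2) gives it for
$\sup\|f\|_1$. Then \eqref{Er} bounds the moments of $\sup\|v\|_3$. Lemma
\ref{Ladj} and Doob's inequality yield \eqref{mom} for $r=3$.

If \eqref{mom} holds for some $r<m$, then (H2) bounds the moments of
$\sup\|f\|_{r-1}$. The same argument then gives \eqref{mom} for $r+1$. Finally,
\eqref{Pbound} follows from $\Ps_n(t,x)=\Eb\pb(t)$. For $r=2$ we use here the
bound in $\Hb^{3/2}$.
\end{proof}

\subsection{The Hessian bound}
Hypothesis (H3) enters through the next lemma. In it, $\|\cdot\|_{op}$ is the
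operator norm for the $L^2$ inner product.

\begin{lemma}\label{Lmatrix}
There is a constant $\kappa$, independent of $n$, such that every symmetric
operator $S$ on $\Hb_n$ satisfies
\[
\|QS\|_{op}\le\kappa\|\Lambda^mS\Sigma_n\|_{op}.
\]
\end{lemma}

\begin{proof}
For $\phi\in\Hb_n$ we have $\|G^*\phi\|\le\|\Sigma_n\phi\|$.

In case (a), the closed graph theorem gives $\Lambda^{-m}=GL$ with $L$ bounded.
Thus $\|\Lambda^{-m}\phi\|\le\kappa\|\Sigma_n\phi\|$ on $\Hb_n$. Choose
$\phi\ne0$ with $S\phi=\mu\phi$ and $|\mu|=\|S\|_{op}$. Then
\[
|\mu|\,\|\Lambda^{-m}\phi\|=\|\Lambda^{-m}S\phi\|\le\kappa\|\Sigma_nS\phi\|
\le\kappa\|\Sigma_nS\Lambda^m\|_{op}\|\Lambda^{-m}\phi\| .
\]
The operator $\Sigma_nS\Lambda^m$ is the adjoint of $\Lambda^mS\Sigma_n$, which
proves the claim.

In case (b), $Q=GL$ with $L$ bounded. Hence
$\|QS\phi\|\le\kappa\|\Sigma_nS\phi\|\le\kappa\|\Lambda^mS\Sigma_n\|_{op}\|\phi\|$.
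\end{proof}

\begin{proposition}\label{PHess}
For all $n$ and $t$, and all $x,y\in\Hb_n$ with $\|x\|_m,\|y\|_m\le\rho$,
\begin{equation}\label{Lipn}
\|S_n(t,x)\|_{op}\le C_\rho,\qquad
\|\Ps_n(t,x)-\Ps_n(t,y)\|\le C_\rho\|x-y\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step I.} \emph{An integrated bound along the optimal trajectory.}
Let $X=\int\|\Lambda^m\qb\|_{HS}^2$, which is bounded for fixed $n$. Apply
It\^o's formula to $e_m(p)$, using \eqref{bsde} and $p(T)=0$. By Lemma
\ref{Llin}(c) with $r=m$ and $\sigma=2-m$,
\[
-(N'(v)\Lambda^{2m-2}p,p)\le C(1+\|v\|_m^2)\|p\|_m^2 .
\]
We obtain
\[
X\le C(1+\sup\|v\|_m^2)\sup\|p\|_m^2+C\int\|g\|_{m-2}^2
+C\Big|\int(\Up\Lambda^{2m-2}p,\qb\,\dd B_n)\Big| .
\]
The stochastic integral has second moment at most $C\Eb[X\sup\|p\|_m^2]$. By
\eqref{mom}, $\Eb X^2\le C_\rho(1+(\Eb X^2)^{1/2})$. Together with Lemma
\ref{Lmatrix}, this gives
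\begin{equation}\label{intS}
\Eb\Big(\int\|QS_n(s,v(s))\|_{op}^2\,\dd s\Big)^2\le\kappa^4\,\Eb X^2\le C_\rho .
\end{equation}

\noindent{\bf Step II.} \emph{The second variation.}
Fix $\eta\in\Hb_n$. Keep the process $f$ fixed, and let $v^\epsilon$ be the
state that it produces from $x+\epsilon\eta$. Since $f=\Phi(\Ps_n(\cdot,v))$,
formulas \eqref{gap} and \eqref{gapbounds} give
\[
0\le J_n(t,x+\epsilon\eta,f)-V_n(t,x+\epsilon\eta)
\le\frac1{2\lambda}\Eb\int\big\|Q\big(\Ps_n(s,v^\epsilon)-\Ps_n(s,v)\big)\big\|^2\dd s .
\]
The middle expression is $C^2$ in $\epsilon$ and has a zero minimum at
$\epsilon=0$. Divide by $\epsilon^2/2$ and let $\epsilon\to0$. Dominated
convergence applies, by Lemma \ref{Lfixed} and the bound $\|S_n\|_{op}\le C_n$.
With $w$ as in \eqref{DJ}, we get
\begin{equation}\label{second}
0\le\big(\nabla^2J_n(t,x,f)-\nabla^2V_n(t,x)\big)[\eta,\eta]
\le\frac1\lambda\Eb\int\|QS_n(s,v)\Up w\|^2\,\dd s .
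\end{equation}

By Lemma \ref{Ladj}, $\sup\|w\|_2\le\Gamma_3\|\eta\|_2$. By Proposition
\ref{Pmom}, all moments of $\Gamma_3$ are bounded by $C_\rho$. In view of
\eqref{intS}, the right side of \eqref{second} is at most $C_\rho\|\eta\|_2^2$.
We also have
\[
|(N''(v)[w,w],\pb)|\le C(1+\|v\|_2)\|w\|_2^2\|\pb\|_1 .
\]
Hence \eqref{DJ} and \eqref{mom} give
$|\nabla^2J_n(t,x,f)[\eta,\eta]|\le C_\rho\|\eta\|_2^2$. It follows that
\[
|(S_n(t,x)\Up\eta,\Up\eta)|=|\nabla^2V_n(t,x)[\eta,\eta]|\le C_\rho\|\Up\eta\|^2 .
\]
Since $S_n$ is symmetric, this proves the first bound in \eqref{Lipn}. The
second follows by integrating along the segment from $x$ to $y$.
\end{proof}

\section{Existence and uniqueness of the optimal control and optimality condition}\label{s7}

\subsection{Construction of the feedback}
Fix $t$ and $x\in\Hb^m$. Controls whose cost for $J$ or $J_n$ is within $1$ of
the infimum lie in a bounded subset of $\Lc$ that does not depend on $n$. By
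Proposition \ref{Pstate}(a),
\begin{equation}\label{Vconv}
V_n(t,P_nx)\to V(t,x).
\end{equation}
For $\|x\|_m,\|y\|_m\le\rho$, Proposition \ref{PHess} gives
\[
\big|V_n(t,P_ny)-V_n(t,P_nx)-(\Ps_n(t,P_nx),\Up(y-x))\big|\le C_\rho\|x-y\|_2^2 .
\]
By \eqref{mom}, the sequence $\Ps_n(t,P_nx)$ is bounded in $\Hb^m$. Each of its
weak limit points satisfies \eqref{C11}, and this inequality determines the
limit uniquely. Hence
\[
\Ps(t,x):=\lim_{n\to\infty}\Ps_n(t,P_nx)
\]
exists weakly in $\Hb^m$ and strongly in $\Hb$. As a pointwise limit of
continuous maps, $\Ps$ is Borel. It satisfies \eqref{Lip} and \eqref{C11}.

\subsection{Convergence of minimizing sequences}
From now on the initial point is $(0,v_0)$. Let $(f_n)$ be a minimizing sequence
for $J$ in $\Fad$. Put
\[
v_n=v_n^{f_n},\qquad\hat f_n=\Phi(\Ps_n(\cdot,v_n))\in\Fad .
\]
By Proposition \ref{Pstate}(a) and \eqref{Vconv},
$J_n(0,P_nv_0,f_n)-V_n(0,P_nv_0)\to0$. Thus \eqref{gap} and \eqref{gapbounds}
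give
\begin{equation}\label{near}
\|f_n-\hat f_n\|_\Lc\to0 .
\end{equation}
By Proposition \ref{Pstate}(b), the sequence $(\hat f_n)$ is also minimizing.

\smallskip\noindent{\bf Step I.} \emph{Improving the regularity.}
For $2\le r\le m$, say that a minimizing sequence has \emph{class} $r$ if the
variables $\int_0^T\|f_n\|_{r-2}^2$ are bounded in probability. Every minimizing
sequence has class $2$. If $(f_n)$ has class $r$, then $\sup\|v_n\|_r$ is
bounded in probability, by Lemma \ref{Lapriori}. If in addition $r<m$, then
\eqref{Pbound} and (H2) show that $(\hat f_n)$ has class $r+1$. We iterate this
$m-2$ times and use \eqref{near}. It follows that every minimizing sequence
differs from one of class $m$ by a sequence tending to zero in $\Lc$.

\smallskip\noindent{\bf Step II.} \emph{Comparing two sequences.}
Let $(f_n)$ and $(f_n')$ have class $m$. Put $w=v_n-v_n'$ and
$d_n=\|f_n-\hat f_n\|+\|f_n'-\hat f_n'\|$. Consider the event on which both
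states stay in the ball of radius $\rho$ in $\Hb^m$. There, \eqref{Lipn} gives
\[
\|f_n-f_n'\|\le d_n+C_\rho\|w\|_2 .
\]
The noise cancels in the equation for $w$. We integrate Lemma \ref{Llin}(c),
with $r=3$ and $\sigma=2$, along the segment from $v_n'$ to $v_n$, and obtain
\begin{equation}\label{closed}
\frac{\dd}{\dd s}e_2(w)\le C_\rho e_2(w)+d_n^2,\qquad w(0)=0 .
\end{equation}
On this event, therefore, $\int_0^T\|f_n-f_n'\|^2\le C_\rho\int_0^Td_n^2$. The
probability of its complement tends to zero as $\rho\to\infty$, uniformly in
$n$. By \eqref{near}, $f_n-f_n'\to0$ in measure. These sequences are bounded in
$\Lc$, so
\begin{equation}\label{L1}
\Eb\int_0^T\|f_n-f_n'\|\,\dd s\to0 .
\end{equation}
By Step I, \eqref{L1} holds for \emph{any} two minimizing sequences.

\smallskip\noindent{\bf Step III.} \emph{Existence and uniqueness.}
Apply \eqref{L1} to pairs of subsequences of a minimizing sequence $(f_n)$. This
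shows that $(f_n)$ is Cauchy in $L^1(\Omega\times(0,T);\Hb)$. Its limit $\wi f$
belongs to $\Fad$, by Fatou's lemma and the closedness of $U$. Proposition
\ref{Pstate}(b) gives $\Psi(f_n)\to\Psi(\wi f)$, and Fatou's lemma gives
$\|\wi f\|_\Lc\le\liminf\|f_n\|_\Lc$. Hence $\wi f$ is optimal and
$\|f_n\|_\Lc\to\|\wi f\|_\Lc$. It follows that $f_n\to\wi f$ strongly in $\Lc$.
Finally, \eqref{L1} applied to constant sequences proves uniqueness.

\subsection{The closed-loop equation on the original basis}\label{s73}
Let $(\wi f_n,\wi v_n)$ be the optimal pairs of Proposition \ref{PBell}, started
from $(0,P_nv_0)$. By Proposition \ref{Pstate}(a) and \eqref{Vconv},
$(\wi f_n)$ is a minimizing sequence for $J$. Thus $\wi f_n\to\wi f$ in $\Lc$,
and $\wi v_n\to\wi v$ in probability in $C([0,T];\Hb^1)$. By \eqref{mom},
Fatou's lemma and interpolation, for all $q<\infty$,
\begin{equation}\label{vconv}
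\Eb\sup\|\wi v\|_m^q<\infty,\qquad\Eb\sup\|\wi v_n-\wi v\|_2^q\to0 .
\end{equation}
Comparing $\Ps_n(s,\wi v_n)$ with $\Ps_n(s,P_n\wi v)$ by \eqref{Lipn}, we find
that, for every $s$,
\begin{equation}\label{Pconv}
\Ps_n(s,\wi v_n(s))\to\Ps(s,\wi v(s))\quad\text{in probability in }\Hb .
\end{equation}
Consequently $\wi f$ satisfies \eqref{feedback}.

For a fixed path of $GW$, consider the deterministic equation
\begin{equation}\label{loop}
\Up v(t)+\int_0^tN(v)\,\dd s=\Up v_0+\int_0^t\Phi(\Ps(s,v(s)))\,\dd s+GW(t).
\end{equation}
It has at most one solution in $C([0,T];\Hb^1)\cap L^\infty(0,T;\Hb^m)$. Indeed,
$N$ maps bounded subsets of $\Hb^3$ to bounded subsets of $\Hb$. The difference
of two solutions is therefore absolutely continuous in $\Hb^2$. By \eqref{Lip}
and Lemma \ref{Llin}(c), it satisfies \eqref{closed} with $d_n=0$, so it
vanishes. In particular, every admissible control that satisfies
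\eqref{feedback}, and whose state has paths bounded in $\Hb^m$, equals $\wi f$.

Equation \eqref{loop} does not contain $W'$. By its pathwise uniqueness and
Fubini's theorem, there is $\omega_0'\in\Omega'$ such that $(\wi f,\wi v)$ agrees
almost everywhere with its section at $\omega_0'$. Choose a representative of
$\wi f$ that is predictable for the uncompleted product filtration. Its section
is then predictable on the original basis. It is an admissible control there,
with the same cost.

Every admissible control on the original basis is also admissible on the
product. Thus existence, uniqueness and the convergence of minimizing sequences
all hold on the original basis. The same argument applies from any
$(t,x)\in[0,T]\times\Hb^m$, so the two bases have the same value function. This
proves parts (i) and (ii) of Theorem \ref{main}.

\subsection{Duality property and optimality condition}
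Let $\pb_n$ be the Galerkin adjoint state along $\wi v_n$. By \eqref{mom}, a
subsequence converges weakly in $L^2(\Omega\times\Omega'\times(0,T);\Hb^m)$ to
some $\wi\pb$. Weak lower semicontinuity gives the moment bounds for $\wi\pb$.
For a trigonometric polynomial $\phi\in\Hb$ and large $n$,
\[
(\pb_n(t),\Up\phi)+\int_t^T(N'(\wi v_n)\phi,\pb_n)\,\dd s
=\int_t^T(\wi v_n-v_{d,n},\phi)\,\dd s .
\]
By \eqref{vconv}, $N'(\wi v_n)\phi\to N'(\wi v)\phi$ strongly in
$L^2(\Omega\times\Omega'\times(0,T);\Hb^{-1})$. Hence $\wi\pb$ solves
\eqref{adj}.

Equation \eqref{lin} has a pathwise solution in $L^\infty(0,T;\Hb^2)$. To obtain
it, project the equation onto $\Hb_n$, keeping the coefficient $\wi v$. Then use
Lemma \ref{Llin}(c), with $r=3$ and $\sigma=2$, and Gronwall's inequality.

Now let $w\in L^\infty(0,T;\Hb^2)$ be any solution of \eqref{lin} or
\eqref{adj}. Then $\partial_t\Up w\in L^2(0,T;\Hb^{-2})$, so the product rule
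holds for the pairing $(\Up\,\cdot,\cdot)$. Lemma \ref{Llin}(a) and \eqref{BG}
give uniqueness for both equations, exactly as at the end of the proof of
Proposition \ref{Pstate}. In particular, $\wi\pb$ does not depend on $\omega'$.
The product rule also gives, almost surely,
\[
\int_0^T(\psi-\wi f,\wi\pb)\,\dd t=\int_0^T(\wi v-v_d,\wi{\mathfrak m})\,\dd t .
\]
The left side is integrable, and \eqref{duality} follows.

By Lemma \ref{Lbsde}, $\Ps_n(\cdot,\wi v_n)$ is the orthogonal projection of
$\pb_n$ onto $\Lc$. Passing to the limit with \eqref{Pconv}, we obtain
$\Eb[\wi\pb(t)|\Fs_t]=\Ps(t,\wi v(t))$ for a.e.\ $t$. Since $\psi-\wi f$ is
predictable,
\[
\Eb\int_0^T(\psi-\wi f,\wi\pb+\lambda\wi f)\,\dd t
=\Eb\int_0^T\big(\psi-\wi f,\Ps(t,\wi v)+\lambda\wi f\big)\,\dd t .
\]
The last integrand is nonnegative, because
$\wi f=\Pi_U(-\Ps(t,\wi v)/\lambda)$. This proves \eqref{VI} and completes the
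proof of Theorem \ref{main}.\qed

\end{document}
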